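# Distributed Degenerate Linear Programming in Polynomial Communication Time with O(d) Stored Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with $d$ equality constraints whose $n$ columns are divided among the anonymous agents of an asynchronous, uniformly jointly strongly connected network. The Distributed Simplex algorithm of Bürger, Notarstefano, Bullo and Allgöwer stores and transmits $d$ columns per agent and converges in finite time. We give a deterministic algorithm that reaches the same conclusions within $n\cdot\mathrm{poly}(d,\log n)$ flooding times, for arbitrary real data. A message holds at most $d+2$ columns and $O(\log n)$ bits. Besides its own labelled columns, an agent stores $O(d)$ columns and $O(d^4\log^2 n)$ bits. For $L$-bit integer data, this additional storage is only $O(d^2(L+\log^2 n))$ bits in all. With randomization, a common clock and a known flooding time, $\mathrm{poly}(d)\log n$ flooding times suffice with high probability, with the same storage. The bounds concern communication and the state kept between updates. Local computation is not counted, and it is not polynomial.

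*Key words:* Distributed Linear Programming, Degeneracy, Asynchronous Networks, Limited Memory, Time Complexity.

## 1 Introduction

Basis-exchange methods let a network solve a linear program that none of its members could store. The Constraints Consensus algorithm [20] introduced this approach for abstract programs. The Distributed Simplex algorithm [4] developed it for degenerate linear programs. The main theorem of [4] states that the agents agree in finite time on the lexicographically optimal basis, or detect unboundedness or infeasibility. Its proof rests on the finiteness of the set of bases, and so gives only a bound of the form $n^{O(d)}$.

Polynomial bounds are known if one gives up either the small memory or the independence from the numerical data. Clarkson's reweighting method [7] needs $O(d\log n)$ iterations and has distributed implementations [2], [16], [22]. These are randomized, and the subproblems of the method have order $d^2$ columns. Cutting-plane and rescaling methods can work with $O(d)$ columns, but their iteration counts depend on a bit length or a condition number [21], [6]; see [8] for exact solutions. Randomized pivot rules keep few columns and are insensitive to the numbers, but their bounds are superpolynomial in $d$ [19]. The deterministic small-memory method of [5] uses a number of passes exponential in $d$. A recent preprint [23] announces a strongly polynomial sequential algorithm. A bound on operations does not by itself limit the number of columns held at once, and we do not use that result.

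This paper makes three contributions. First, we show that a processor holding $O(d)$ columns and $\mathrm{poly}(d,\log n)$ bits can solve any real linear program deterministically with $n\cdot\mathrm{poly}(d,\log n)$ accesses to labelled columns. Second, as our main result, we obtain the conclusions of [4, Theorem 5.1] within $n\cdot\mathrm{poly}(d,\log n)$ flooding times. The agents need no clocks, identifiers, random bits or knowledge of the network. Third, we reduce the dependence on $n$ to a logarithm for synchronized agents that toss coins and know a flooding time. To our knowledge, these are the first bounds that are polynomial in $d$, independent of the numerical data, and attained with $O(d)$ stored columns. They require expensive local computation.

Several ingredients are known. Our search for a basis applies the halving principle to the orders in which a linear program can rank its bases. Earlier uses of this principle include sorting under partial information [11], query learning [15] and point location [13]. Polynomial sign patterns were used in [10] to count orientations arising in optimization. For small integers we adapt the rescaling methods of [9], [6]. The outer loop is Clarkson's. We derandomize it by Adleman's argument [1], after an amplification step in the spirit of [14].

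Section 2 presents a motivating example, and Section 3 fixes the model. Section 4 solves the centralized problem with few stored columns. Section 5 defines and analyzes the distributed algorithm. Section 6 returns to the example, and Section 7 concludes.

## 2 A Motivating Example: Assignment with Shared Resources

Suppose that $N\ge3$ agents divide their effort among $N$ tasks, subject to $q\le N$ resource balances:

$$
\min_{x\ge0}\ \sum_{i,\kappa}c_{i\kappa}x_{i\kappa}\quad\text{s.t.}\quad
\sum_\kappa x_{i\kappa}=1\ \ \forall i,\qquad \sum_i x_{i\kappa}=1\ \ \forall\kappa,\qquad
\sum_{i,\kappa}\rho_{i\kappa}x_{i\kappa}=\rho_0. \tag{1}
$$

Here $\rho_{i\kappa},\rho_0\in\mathbb R^q$, and agent $i$ knows its own costs and resource vectors. After one redundant row is dropped, $d=2N-1+q$ and $n=N^2$.

The resource vectors are arbitrary, so the matrix need not be well conditioned or have network structure. Moreover $n<d^2$, so a Clarkson subproblem can be the entire program. We ask whether polynomial communication time is possible when each agent stores only a constant multiple of the $N$ columns that it owns.

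## 3 Distributed Linear Programming Set-Up

Consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{2}$$

with $A\in\mathbb R^{d\times n}$ and $2\le d\le n$. All agents know $b$, and by negating rows we may take $b\ge0$. A *column* is a vector $h=(c_h,a_h)\in\mathbb R^{1+d}$. We write $\mathrm{poly}$ for a polynomial whose degree and coefficients are absolute constants.

**Information structure.** As in [4], the set $\mathbb H$ of the $n$ distinct columns is partitioned among $N$ agents. Agent $i$ permanently holds its part $\mathbb P^{[i]}$.

**Communication model.** An edge $(i,j)$ of the digraph $\mathcal G_c(t)$ means that, at time $t$, agent $j$ receives the current message of agent $i$ and updates its state. Transmissions occur at discrete instants, and updates take no time. We use the connectivity assumption of [4].

**Assumption 3.1 (Connectivity)** *For some $T_c>0$, the union of the graphs $\mathcal G_c(\tau)$ over any interval $[t,t+T_c]$ is strongly connected.* □

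A number $\Phi$ is a *flooding time* if, for all $t$, $i$ and $j$, a chain of successive transmissions leads from $i$ to $j$ during $(t,t+\Phi]$. Until it contains all agents, the set reached from $i$ grows in every closed interval of length $T_c$. Hence $NT_c$ is a flooding time. On a fixed synchronous network, so is the diameter.

**Storage model.** States and messages consist of verbatim copies of columns and of bits. They contain no computed real numbers, so several columns cannot be encoded as one. An update performs finitely many arithmetic operations and comparisons. Its running time and its temporary workspace are not counted.

## 4 Centralized Solution with Few Stored Columns

In this section the columns lie in numbered cells. Each cell also has a writable field of $O(\log n)$ bits. One *access* reads a cell and may rewrite its field. We put

$$\nu=d+1,\qquad m=16\nu^2.$$

**Lexicographic bases.** We use lexicographic perturbations as in [17], [4], with one more row to cover unbounded programs. For a large parameter $\Omega$, consider

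$$Ax+u=b,\qquad \mathbf 1^Tx+s=\Omega,\qquad z=(x,u,s)\ge0. \tag{3}$$

Let $\hat A$ be the matrix of this system and $\hat a_q$ the column of variable $q$. The $\nu$ variables $u,s$ are called *artificial*. The other variables are identified with the input columns. Note that

$$\hat Az=0,\ z\ge0\quad\Longrightarrow\quad z=0. \tag{4}$$

Define the matrix $\Gamma$ by $\Gamma z=(\mathbf 1^Tu,\ c^Tx,\ x,\ u,\ s)$. The entries of $x$ are arranged according to the lexicographic order of their columns. Put $R=[\,e_\nu,\ (b,0),\ e_1,\dots,e_d\,]\in\mathbb R^{\nu\times(d+2)}$. For a set $B$ of $\nu$ variables with $\hat A_B$ invertible, define

$$Z_B=\hat A_B^{-1}R,\qquad V(B)=\Gamma_BZ_B,\qquad \bar\gamma_q=\Gamma_q-\Gamma_B\hat A_B^{-1}\hat a_q .$$

A vector is *lex-positive* if its first nonzero entry is positive. We call $B$ a *basis* if every row of $Z_B$ is lex-positive. The artificial variables form a basis $B_0$. For $q\notin B$ the reduced cost $\bar\gamma_q$ is nonzero, and $q$ *violates* $B$ if $-\bar\gamma_q$ is lex-positive.

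We write $B\prec B'$ if $V(B)$ is lexicographically smaller than $V(B')$ when both are read row by row. The last rows of $V(B)$ identify $B$, so this is a linear order on bases. For $G\subseteq\mathbb H$, let $B(G)$ be the least basis contained in $G\cup B_0$. A comparison or a violation test requires only $b$ and the columns involved.

**Lemma 4.1 (Basis Properties)** *Let $G\subseteq G'\subseteq\mathbb H$.*

*(a) If $q$ violates a basis $B$, then exchanging $q$ for a suitable member of $B$ gives a smaller basis. A basis contained in $G\cup B_0$ equals $B(G)$ if and only if it has no violator in $G\cup B_0$.*

*(b) A column $h$ violates $B(G)$ if and only if $B(G\cup\{h\})\ne B(G)$. In that case $h\in B(G\cup\{h\})$.*

*(c) If $B(G)\neq B(G')$, then some input column of $B(G')$ violates $B(G)$.*

*(d) If $G$ is formed by $m$ independent draws from a distribution on $\mathbb H$, then a further draw violates $B(G)$ with probability less than $1/(16\nu)$.*

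**PROOF.** For bases $B,B'$, with reduced costs taken at $B$, the equation $\hat A_{B'}Z_{B'}=R$ gives

$$V(B')-V(B)=\sum_{q\in B'\setminus B}\bar\gamma_q\,Z_{B'}(q), \tag{5}$$

where $Z_{B'}(q)$ is the row of $q$. Each summand has the lexicographic sign of $\bar\gamma_q$. Thus $B'\prec B$ implies that a member of $B'$ violates $B$.

Conversely, let $q$ violate $B$. By (4), $\alpha=\hat A_B^{-1}\hat a_q$ has a positive entry. Remove the variable $j$ with $\alpha_j>0$ for which $Z_B(j)/\alpha_j$ is lexicographically least. There is no tie, since the rows of $Z_B$ are independent. The exchange therefore keeps all rows lex-positive, and it decreases $V$ by (5).

These two facts give (a) and (c), and (b) follows from (a). Part (d) is the sampling lemma [12]. Among $m+1$ draws, one that violates the basis of the others occurs only once, and by (b) it belongs to the basis of all of them. At most $\nu$ draws have this property. By symmetry, the probability is at most $\nu/(m+1)$. □

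**Lemma 4.2 (Reading the Solution)** *Let $(x^\infty,u^\infty,s^\infty)$ and $(x^0,u^0,s^0)$ be the first two columns of $Z_{B(\mathbb H)}$, extended by zeros. Program (2) is infeasible if and only if $(u^\infty,u^0)\neq0$. If it is feasible, then it is unbounded if and only if $c^Tx^\infty<0$. In the remaining case, $x^0$ is its lexicographically least optimal solution.*

**PROOF.** Call the two vectors $z^\infty$ and $z^0$. For large $\Omega$, the point $z(\Omega)=\Omega z^\infty+z^0$ satisfies (3). Any solution $z'$ of (3) has

$$\Gamma z'-\Gamma z(\Omega)=\sum_{q\notin B(\mathbb H)}\bar\gamma_qz'_q .$$

Hence $z(\Omega)$ minimizes $\Gamma z$ lexicographically. In particular, $u(\Omega)=0$ for all large $\Omega$ exactly when (2) is feasible. In that case $c^Tx(\Omega)$ is the least cost subject to $\mathbf 1^Tx\le\Omega$, which tends to $-\infty$ exactly when (2) is unbounded. Otherwise (2) has a lexicographically least optimal solution, and $x(\Omega)$ equals it for all large $\Omega$. □

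In the last case $s$ is basic. Deleting $s$ and the last row of (3) leaves the lex-optimal basis of the big-$M$ program used in [4], with $M$ treated symbolically.

**Small programs.** Given a list of $r$ distinct columns, order all $\nu$-subsets of its $r+\nu$ variable indices as follows. The bases come first, ordered by $\prec$. The other subsets follow in a fixed order. We call this linear order the *type* of the list. It determines every $B(G)$ and, by Lemma 4.1(b), the columns that violate $B(G)$.

**Lemma 4.3 (Number of Types)** *Over all real data, the number $K_r$ of types satisfies $\log K_r=O(rd^2\log(r+d))$. The set of types is computable from $r$ and $d$.*

**PROOF.** Regard the $r\nu+d$ entries of the columns and of $b$ as variables, and put $\Delta_B=\det\hat A_B$. The type is determined by the signs of the following polynomials:

- the differences of corresponding entries of two columns;
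- the determinants $\Delta_B$ and the entries of $\Delta_BZ_B$;
- the entries of $\Delta_B\Delta_{B'}(V(B)-V(B'))$.

There are $(r+d)^{O(d)}$ of them, each of degree $O(d)$. By the bound of Warren and of Pollack and Roy [18, Theorem 6.2.1], $M\ge k\ge2$ real polynomials of degree at most $D$ in $k$ variables have at most $(50DM/k)^k$ sign patterns in $\{-,0,+\}^M$. This gives the estimate. Whether a sign pattern occurs is decidable by Tarski's theorem. □

**Lemma 4.4 (Halving)** *For a set $G$ of at most $m$ real columns, $B(G)$ can be found deterministically with $O(d^6\log d)$ accesses, while storing $O(d)$ columns and $O(d^4\log^2d)$ bits.*

**PROOF.** Let $\mathcal F$ be the set of types consistent with the outcomes recorded so far. It always contains the true type. Repeat the following step.

Suppose first that some pair of $\nu$-subsets is ordered in each direction by at most $2/3$ of $\mathcal F$. Load the first such pair, compare its members, and record the outcome in one bit.

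Otherwise, every pair has a direction shared by more than $2/3$ of $\mathcal F$. Any three of these majorities have a common member, so the majority relation has no directed triangle. It is therefore a linear order. Load its least element $\bar B$. If $\bar B$ is not a basis, record that $B_0$ precedes it. If it is a basis, scan $G\cup B_0$ for a violator. When there is none, return $\bar B$, which equals $B(G)$ by Lemma 4.1(a). When there is one, record the exchange that yields a predecessor of $\bar B$. Either record takes $O(\log d)$ bits and contradicts a majority.

Every step that does not return multiplies $|\mathcal F|$ by at most $2/3$. By Lemma 4.3 there are $O(d^4\log d)$ steps, each with $O(m)$ accesses. The set $\mathcal F$ is not stored, since it can be recomputed from the records. □

If the entries are short integers, these records would occupy more space than the columns. The next lemma covers that case.

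**Lemma 4.5 (Rescaling)** *Let $|G|\le m$. Suppose that $b$ and the columns of $G$ have integer entries of at most $L_0=\lceil d^2\log_2^2d\rceil$ bits. Then $B(G)$ can be found deterministically with $\mathrm{poly}(d)$ accesses, while storing $O(d)$ columns and $O(d^2\log d)$ bits.*

**PROOF.** *Step 1: strict feasibility.* Let $g_1,\dots,g_p$ be nonzero integer vectors of dimension $k=\nu+1$. Assume that $p=O(d^2)$ and that the entries have $\mathrm{poly}(d)$ bits. We decide whether some $y$ satisfies $g_i^Ty>0$ for all $i$. If so, the polytope

$$P=\{y:\ \|y\|_\infty\le1,\ g_i^Ty\ge0\ \ \forall i\}$$

is full-dimensional. Cramer's rule, applied to its vertices, then gives $\mathrm{vol}\,P\ge2^{-\mathrm{poly}(d)}$.

We maintain an invertible matrix $F$ with $\|Fy\|_\infty\le1$ on $P$, starting from the identity. Each row of $F$ is a power of two times a unit vector or some $g_i$. Let $v_i$ be $F^{-T}g_i$, scaled by a power of two so that $1/2<\|v_i\|_\infty\le1$. Put $S=(8kp)^2$. Let $\tilde v_i$ be $v_i$ with its entries rounded toward zero to multiples of $1/(kS)$.

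Starting from $w=0$, repeat the following $S$ times: find $i$ with $v_i^Tw\le0$, and add $\tilde v_i$ to $w$. If no such $i$ exists, then $F^{-1}w$ is strictly feasible. Otherwise, since $\|w\|_2\le\sqrt k\,S$, each step increases $\|w\|_2^2$ by at most $2+k\le2k$. If index $i$ was used $n_i$ times, we obtain

$$\Big\|\sum_in_iv_i\Big\|_2\le\sqrt{2kS}+1\le2\sqrt{kS}.$$

For $y\in P$, all numbers $v_i^TFy$ are nonnegative and $\|Fy\|_2\le\sqrt k$. An index with $n_i\ge S/p$ therefore satisfies

$$0\le v_i^TFy\le 2kp/\sqrt S=1/4\qquad\text{on }P.$$

Choose $j$ with $|v_{ij}|>1/2$ and replace row $j$ of $F$ by $4v_i^TF$. This preserves both properties of $F$ and more than doubles $|\det F|$. We then start again from $w=0$. Since $\mathrm{vol}\,P\le2^k/|\det F|$, we may declare infeasibility after $\mathrm{poly}(d)$ replacements.

After $t$ replacements, the entries of $F$ are at most $(4k)^t$ in absolute value, and $|\det F|\ge1$. Hence each row has norm between $2^{-\mathrm{poly}(d)}$ and $2^{\mathrm{poly}(d)}$, so its exponent takes $O(\log d)$ bits. The exponents, $w$ and the counts $n_i$ together take $O(d^2\log d)$ bits.

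*Step 2: optimization.* Store the lexicographic ranks of the columns of $G$, found by pairwise comparison. All entries of the matrices $Z_B$ and of the reduced costs are rationals with $\mathrm{poly}(d)$ bits. There is thus a power of two $\omega$, depending only on $d$ and having $\mathrm{poly}(d)$ bits, such that weighting coordinates by decreasing powers of $\omega$ turns their lexicographic signs into ordinary signs.

Combine the columns of $R$, and the rows of $\Gamma$, with these weights. We obtain an integer right-hand side $\hat b$ and integer costs $\hat c_q$. Each $\hat c_q$ can be recomputed from the column and its rank. For every $G'\subseteq G$, the resulting ordinary program has the unique optimal basis $B(G')$. Write $f(B)$ for the cost of a basis in this program.

By (4) and Gordan's theorem, the dual program has a strictly feasible point. By duality, $f(B(G'))>\tau$ holds exactly when the system

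$$t>0,\qquad \hat b^Ty-t\tau>0,\qquad t\hat c_q-\hat a_q^Ty>0\quad(q\in G'\cup B_0)$$

has a solution $(t,y)$. Step 1 decides this for any rational $\tau$ with $\mathrm{poly}(d)$ bits.

Choose $J=\mathrm{poly}(d)$ so that all positive differences between costs of bases lie in $[2^{-J},2^J]$. Start from $B=B_0$ and process $j=J,J-1,\dots,-J$ as follows. While $f(B(G))\le\tau:=f(B)-2^j$, use one pass of deletions to find an inclusion-minimal $G'\subseteq G$ with $f(B(G'))\le\tau$. Minimality implies $G'\subseteq B(G')$, so we can load $G'$ and set $B=B(G')$.

The gap $f(B)-f(B(G))$ is at most $2^{j+1}$ when phase $j$ begins, and it is less than $2^j$ when the phase ends. Each phase thus has at most two replacements, and the final basis is $B(G)$. The threshold is represented by $(B,j)$, and $G'$ by $m$ bits. □

Let `Small` be the procedure that applies Lemma 4.5 when its hypothesis holds, and Lemma 4.4 otherwise. It makes $\mathrm{poly}(d)$ accesses. On $L$-bit integer data it uses Lemma 4.4 only if $L>L_0$, and then $d^4\log^2d=O(d^2L)$. On such data it therefore stores $O(d^2(L+\log d))$ bits, columns included.

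**General programs.** We now reduce an arbitrary list of columns to calls of `Small`.

**Proposition 4.6 (Procedure `Solve`)** *For a list $G$ of $r\le n$ distinct real columns, a deterministic procedure that is given $r$, $d$ and $b$ finds $B(G)$ with $n\cdot\mathrm{poly}(d,\log n)$ accesses. It stores $O(d)$ columns and $O(d^4\log^2n)$ bits. On $L$-bit integer data it stores $O(d^2(L+\log^2n))$ bits, columns included.*

**PROOF.** *Reweighting.* Give every column weight one, and let $W$ denote the current total weight. For $B=B(G')$ with $G'\subseteq G$, let $\varphi(B)$ be the fraction of the weight carried by the violators of $B$. Call $B$ *light* if $\varphi(B)\le1/(2\nu)$. In each iteration we find a light basis. If it has no violator, we return it. Otherwise we double the weights of its violators.

By Lemma 4.1(c), each doubling affects one of the at most $\nu$ input columns of $B(G)$. After $t$ doublings,

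$$2^{t/\nu}\le W\le r\,e^{t/(2\nu)}.$$

Hence $t\le6\nu\ln r$ and $W\le r^4$. We keep the weights and their prefix sums in the cell fields, at a cost of $O(r)$ accesses per iteration. An integer $\xi$ selects a column through a binary search for $\xi\bmod W$ among the prefix sums. If $\xi$ is uniform modulo $(r^4)!$, this is a draw proportional to weight.

*A light basis with very high probability.* Let $I\ge1$ be least with $2^I\ge\log_2(K_r\,r^{4r})$. Then $2^I=O(nd^2\log n)$ and $I=O(\log n)$. Put $\eta=1/(4\nu I)$.

A basis of *level* $0$ is obtained by applying `Small` to the columns of $m$ independent draws. For level $i+1$, generate two independent bases of level $i$ and make $2^{i+3}/\eta^2$ fresh draws. Keep the basis that is violated by fewer draws, and the first one in case of a tie. We claim that a basis $B$ of level $i$ satisfies

$$\Pr\Big[\varphi(B)>\frac1{4\nu}+i\eta\Big]\le2^{-2^i-1}. \tag{6}$$

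For $i=0$ this follows from Lemma 4.1(d) and Markov's inequality. At level $i+1$ the threshold can be exceeded in two ways. First, both competitors may exceed the threshold of level $i$, which has probability at most $2^{-2^{i+1}-2}$. Second, the winner's value of $\varphi$ may exceed the loser's by more than $\eta$. By Hoeffding's inequality for variables in $[-1,1]$, this has probability at most $e^{-2^{i+2}}\le2^{-2^{i+1}-2}$. Adding the two bounds proves (6). In particular, a basis of level $I$ is light except with probability at most $2^{-2^I-1}$.

*Removing the randomness.* The outcome depends only on the type, the weights and the sequence of integers $\xi$. There are at most $K_r\,r^{4r}\le2^{2^I}$ pairs of a type and a weight vector with $W\le r^4$. By the union bound, some sequence yields a light basis for all of them. We use the first such sequence. It is computable from $r$ and $d$ alone, so only the current position in it is stored.

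*Resources.* A basis of level $I$ requires $2^I$ calls of `Small` and $O(2^Id^2I^3)$ draws. Each draw takes $O(\log n)$ accesses. Multiplying by the $O(d\log n)$ iterations gives the bound on accesses.

We evaluate the recursion depth first. The stack holds $O(I)$ bases as lists of cell numbers, and only two bases are loaded for a comparison. The stack, the cell numbers of the current sample and the counters take $O(d^2\log^2n)$ bits. The remaining storage is that of `Small`. □

## 5 The Distributed Basis Search Algorithm

### 5.1 Definition of the Algorithm

Every agent that owns a column starts as a coordinator, with its lexicographically least column as its *tag*. The least tag displaces all others. A coordinator numbers the columns of the network one at a time and runs `Solve` on those that it has numbered. The owners play the role of the cells.

A *packet* consists of a tag, a sequence number, the count $r$ of columns whose numbering has been acknowledged, and a content. Coordinators issue packets with successive even sequence numbers. A reply copies the tag and the count, and increases the sequence number by one. A packet is *higher* than another if it has a smaller tag, or the same tag and a larger sequence number.

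| Content | Served by | Reply |
|---|---|---|
| `CALL` | any owner of an unnumbered column | one such column |
| `NUMBER`$(h)$ | the owner of $h$, which gives it number $r+1$ | acknowledgement |
| `ACCESS`$(j)$, optionally with a new field | the owner of column $j$ | the column and its field |
| `RESULT`$(B)$ | every agent, which takes $B$ as its output | none |

A `RESULT` packet lists only the set $G'$ of input columns of $B$, from which $B=B(G')$ is recovered. Each agent also keeps an integer $\mu$, initially $1$, that serves as a lower bound on $n$.

```
function MSG
  return the current packet and μ

function STF            % also executed once at start-up
  replace μ by the maximum of μ and the values received
  if a received packet is higher than the current one then
      adopt a highest one
      if the tag has changed then
          stop coordinating; erase own column numbers and fields
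  whenever a packet is adopted or issued:
      serve it if possible, replacing it by the reply if there is one
      if an own column is unnumbered then μ ← max(μ, r+1)
  if coordinating and no reply is outstanding then
      if a CALL has just returned h then issue NUMBER(h)
      else if μ > r then abandon Solve and issue CALL
      else continue Solve on columns 1,…,r;
           issue RESULT once when it finishes
```

When `NUMBER` is acknowledged, the coordinator increments $r$ and resets `Solve`. A coordinator that serves its own request continues immediately.

### 5.2 Convergence Analysis

**Theorem 5.1 (Polynomial Communication Time)** *Let a program (2) with arbitrary real data be distributed as in Section 3, over a network that satisfies Assumption 3.1. Let $\Phi$ be any flooding time, for example $NT_c$. If the agents run Distributed Basis Search, then from some time*

$$T_f\le\Phi\cdot n\cdot\mathrm{poly}(d,\log n)$$

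*onward, all of them output $B(\mathbb H)$. Consequently:*

*(i) if (2) has a finite optimum, all agents hold the same lex-optimal basis and its solution;*

*(ii) if (2) is unbounded, all agents report unboundedness;*

*(iii) if (2) is infeasible, all agents report infeasibility.*

*Each message has at most $d+2$ columns and $O(\log n)$ bits. Apart from its own columns, each with a label of $O(\log n)$ bits, an agent stores $O(d)$ columns and $O(d^4\log^2n)$ bits. For $L$-bit integer data, this additional storage is $O(d^2(L+\log^2n))$ bits in all.*

**PROOF.** *Consistency.* An agent never returns to a tag that it has left. It therefore retains the numbers and fields belonging to a tag for as long as it serves that tag. It follows that the columns numbered under one tag are distinct, and that all replies to accesses are correct. If an agent holds a packet with count $r$ and owns an unnumbered column, that column differs from the $r$ numbered ones. Thus $\mu\le n$ at every agent and at all times.

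*Response time.* Consider the coordinator with the least tag. It is never displaced, and its packets are higher than those with any other tag. Along a chain of transmissions, the last agent ends with a packet at least as high as the one sent by the first.

While a request is outstanding, the only higher packets are replies to it. Some agent can serve the request. For `CALL` this holds because it is issued only when $n\ge\mu>r$. Hence a reply exists within time $\Phi$, and the coordinator holds one within $2\Phi$. If several agents answer a `CALL`, the first reply adopted is used, and the others have no effect.

*Numbering.* Suppose that this coordinator first issues a packet with count $r<n$ at time $t$. Unless it has meanwhile begun to number another column, an owner of an unnumbered column has $\mu>r$ by time $t+\Phi$. The coordinator then has $\mu>r$ by time $t+2\Phi$. An outstanding request takes at most $2\Phi$ more, and `CALL` and `NUMBER` together take at most $4\Phi$. All columns are therefore numbered by time $8n\Phi$.

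*Solution.* From then on $\mu\le n=r$, so `Solve` runs on $\mathbb H$ without interruption. Each access takes at most $2\Phi$, and Proposition 4.6 bounds their number. The final packet `RESULT`$(B(\mathbb H))$ is higher than every other packet ever created. All agents adopt it within a further time $\Phi$ and keep it. This proves the bound on $T_f$, and Lemma 4.2 gives (i)–(iii).

*Sizes.* A packet has one column as its tag and at most $\nu$ columns as its content. Any coordinator starts `Solve` at most $n$ times, on lists of at most $n$ columns. Sequence numbers are thus polynomial in $n$, whatever the schedule. An agent stores a packet, an output, $\mu$ and possibly the state of `Solve`, so Proposition 4.6 gives the storage bounds. □

A dense basis of $L$-bit columns occupies order $d^2L$ bits. For $L\ge\log^2n$, the additional storage and the messages in Theorem 5.1 are thus within a constant factor of those of Distributed Simplex.

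Synchronized agents can avoid numbering the columns and can also detect termination.

**Theorem 5.2 (Synchronous Randomized Version)** *Suppose that the agents have a common clock and private random bits, and that they know a common flooding time $\Phi$. There is an algorithm in which all agents stop with $B(\mathbb H)$ almost surely. With probability at least $1-1/n$, they stop within time $\Phi\cdot\mathrm{poly}(d)\log n$, each message has at most one column and $O(\log n)$ bits, and the storage bounds of Theorem 5.1 hold.*

**PROOF.** Divide time into slots of length $\Phi$. We use the variant of Clarkson's method that omits the test for lightness [3]. Each owner stores the base-two logarithms of the weights of its columns.

To make a draw, regard a column of weight $w$ as $w$ tickets. Every ticket receives an independent label, namely the number of heads before the first tail of a fair coin. During one slot the agents flood the largest label, a column that attains it, and a tie bit. An owner sets this bit if two of its tickets attain its largest label. When equal labels meet, the smaller column is kept, and the bit is set if the columns differ or either bit was set. At the end of the slot all agents hold the same triple. They repeat the draw if there was a tie.

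When $j\ge2$ tickets are still tossing, exactly one continues with probability $j2^{-j}$, and none continues with probability $2^{-j}$. The largest label is therefore unique with probability at least $2/3$. By symmetry, a successful draw is proportional to weight.

In one iteration the agents make $m$ successful draws, and each owner records which draws it has won. All agents then run identical copies of `Small` on the sample. An access takes one slot, in which the owner floods the column. The owners double the weights of the violators of the resulting basis. One more slot announces whether any violator exists. If none does, all agents stop, and the basis is $B(\mathbb H)$ by Lemma 4.1(a).

Regard the weights as frozen after stopping. By Lemma 4.1(d), the expected total weight after $T$ iterations is at most $ne^{T/(16\nu)}$. If the agents have not stopped, this weight is at least $2^{T/\nu}$ by Lemma 4.1(c). The probability of not having stopped is thus at most $n2^{-T/(2\nu)}$, which tends to zero.

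Take $T=4\nu\lceil\log_2 2n\rceil$, so that this probability is at most $1/(4n)$. By Hoeffding's inequality, $3mT$ attempts contain $mT$ successful draws, except with probability $e^{-2mT/3}\le1/(4n)$. These attempts involve at most $3mTn2^T$ tickets. Except with probability $1/(4n)$, all their labels are at most $T+\lceil\log_2(12mTn^2)\rceil$, and so have $O(\log n)$ bits. Outside these three events, $T\cdot\mathrm{poly}(d)$ slots suffice. The storage is that of `Small`, together with $O(d^2\log n)$ bits for the sample and the counters. □

### 5.3 Discussion: Relation to Distributed Simplex

Theorem 5.1 keeps the network assumption, the determinism and the final basis of [4]. It replaces a bound exponential in $d$ by a polynomial one. Lemma 4.3 is essential for this, and it uses the algebraic form of the data. We make no corresponding claim for the abstract programs of [20].

The results have limitations. They concern a new algorithm and do not bound the running time of Distributed Simplex itself, so Conjecture 6.2 of [4] is not addressed. The deterministic algorithm elects a coordinator, and its intermediate outputs need not improve monotonically. The polynomials have high degree. If order $d^2$ columns can be stored, Clarkson's method needs fewer floods than Theorem 5.2 provides. Finally, the set of types and the sequence in Proposition 4.6 are found by exhaustive search. They are independent of the data, but we do not know how to handle them efficiently.

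## 6 Application to Assignment with Shared Resources

In (1), the column of $x_{i\kappa}$ belongs to agent $i$. The columns are distinct, and $d\le3N-1\le n=N^2$. Theorem 5.1 with $\Phi=NT_c$ answers the question of Section 2.

**Corollary 6.1 (Time and Storage)** *Under Assumption 3.1, and with local computation not counted, the agents solve (1) deterministically within time $T_c\cdot\mathrm{poly}(N)$, for arbitrary real costs and resource vectors. Each agent stores $O(N)$ columns and $\mathrm{poly}(N)$ bits. For $L$-bit integer data, each agent stores $O(N^2(L+\log^2N))$ bits in all.* □

When $q$ is of order $N$, the whole program occupies order $N^3L$ bits, and the input of one agent occupies order $N^2L$ bits.

## 7 Conclusions

We have shown that anonymous asynchronous agents can solve every real linear program deterministically in a polynomial number of flooding times. Besides its own labelled data, each agent keeps $O(d)$ columns and $\mathrm{poly}(d,\log n)$ bits. With randomization, a common clock and a known flooding time, the dependence on $n$ becomes logarithmic. We leave open whether these guarantees can be attained with polynomial local computation, and whether the additional bits can be dispensed with for real data.
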